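\documentclass{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\nm}[1]{\left\|#1\right\|}

\begin{document}
\title{The Exact Limits of Forgetting in Large Margin Perceptron Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Weight shrinking lets a perceptron forget its earlier updates but never changes their order of importance. We determine exactly the margin that can be guaranteed by deterministic online algorithms which retain $B$ patterns and forget in such an order-preserving way. The answer is found for every $B$ and every ratio $R/\gamma$ of radius to margin. The lower bound is a construction in $B+1$ dimensions, and it is matched by a perceptron which shrinks each update according to its age. As $\zeta\to0$, a fraction $1-\zeta$ of the margin requires asymptotically $(\pi^2/8)(R^2/\gamma^2-1)/\zeta$ patterns. This is $\pi^2/8$ times the number needed by algorithms which may reconsider what to discard. We also find the exact strength of constant shrinking at which the algorithm of Panagiotakopoulos and Tsampouka ceases to converge.
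\end{abstract}

\section{Introduction}
A large margin is the classical safeguard against overfitting in linear classification \cite{Vap}. The perceptron with margin guarantees about half of the optimal margin \cite{KM}, whereas ROMMA \cite{LL}, ALMA \cite{Gen} and more recent methods \cite{HKNS} approach the optimum arbitrarily closely. These algorithms are usually judged by their number of updates, and lower bounds such as those of \cite{KS} likewise count accesses to the data.

Panagiotakopoulos and Tsampouka \cite{PT} showed that the perceptron with margin also approaches the optimum if each update begins by shrinking the weight vector. For patterns of length at most $R$ and margin $\gamma$, their constant shrinking algorithm obtains margin $(1-\zeta)\gamma$ in $O(\zeta^{-1}(R/\gamma)^2\ln\zeta^{-1})$ updates. Their analysis requires the shrinking to stay below a level set by $\gamma$. Forgetting is therefore helpful, provided that it is not too fast.

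With kernels, forgetting has a second use, since a pattern whose coefficient has faded can be deleted. NORMA \cite{KSW} and the Forgetron \cite{DSS} shrink the weight vector and delete the oldest pattern. Other algorithms with a budget of $B$ patterns delete a well classified one \cite{CKS}, a random one \cite{CCG}, or half of them at once \cite{Ahp}. Their guarantees concern mistakes or loss rather than the fraction of the margin achieved, and nothing can be guaranteed unless $B+1>R^2/\gamma^2$ \cite{DSS}. In the offline setting, the theory of coresets shows that $\Theta(\zeta^{-1}R^2/\gamma^2)$ freely chosen patterns are necessary and sufficient for accuracy $\zeta$ \cite{Cla,GJ}, with matching constants in terms of the diameter in \cite{GJ}. Shrinking, however, offers no such free choice. Once one coefficient is smaller than another, it remains so.

We ask how fast an algorithm subject to this restriction may forget. Our main result, Theorem~\ref{main}, gives the exact margin compatible with a budget $B$. Its lower bound allows arbitrary coefficients, update conditions and computation. It thus covers all data-dependent schedules of shrinking factors and learning rates, combined with deletion of either the weakest or the oldest term. To our knowledge it is the first lower bound on the budget for a large margin which exceeds the coreset bound. We also solve the corresponding problems for constant shrinking and for unrestricted deletion. The comparison shows that preserving the order costs asymptotically a factor $\pi^2/8$ in memory.

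Section 2 defines the setting and the algorithms, and Sect.~3 proves the bounds. Section 4 compares the resulting budgets and comments on implementation. We conclude in Sect.~5. Three computational lemmas are proved in the Appendix.

\section{The Algorithms}
As in \cite{PT}, a pattern $\vec y$ is an instance, possibly augmented, multiplied by its label. Fix $0<\gamma<R$ and put $r\equiv\sqrt{R^2-\gamma^2}$. A set or sequence of patterns in a Euclidean space is \emph{admissible} if there is a unit vector $\vec u$ such that all its members satisfy
\[
\nm{\vec y}\le R,\qquad \vec u\cdot\vec y\ge\gamma\enspace.
\]
In each trial an online algorithm holds a weight vector $\vec a$ and is then shown a pattern $\vec y$. The trial is a \emph{margin error at level $\beta$} if
\begin{equation}\label{cond}
\vec a\cdot\vec y\le\beta\nm{\vec a}\enspace.
\end{equation}
The algorithm \emph{secures} the margin $\beta>0$ if its number of such errors is bounded over all admissible sequences. If it updates only on these errors, then cycling through a training set ends with a hyperplane of margin larger than $\beta$. Algorithms are deterministic unless stated otherwise, and they may know $R$, $\gamma$ and $\beta$. For a target $\beta=f\gamma$ with $0<f<1$ we write
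\begin{equation}\label{Lam}
\Lambda\equiv\frac{R^2-\beta^2}{\gamma^2-\beta^2}=1+\frac{r^2}{\gamma^2(1-f^2)},\qquad
\Gamma\equiv\Lambda+f\sqrt{\Lambda(\Lambda-1)}\enspace.
\end{equation}

The margin perceptron with constant shrinking (MPCS) of \cite{PT} has parameters $\eta,\lambda,b>0$ with $\eta\lambda<1$. Starting from zero, it performs the update
\begin{equation}\label{cs}
\vec a^s_{t+1}=(1-\eta\lambda)\vec a^s_t+\eta\vec y
\end{equation}
whenever $\vec a^s_t\cdot\vec y\le b$.

An algorithm has \emph{budget} $B\ge1$ if it stores at most $B$ of the patterns shown so far and its weight vector lies in their span. Throughout, $N\equiv B+1$. Such an algorithm is \emph{order-preserving} if its stored patterns form a list which changes only in the following way. After a trial the new pattern is either ignored or inserted at any position. Then any number of entries are deleted from the end, so that at most $B$ remain. These decisions, and the coefficients of the weight vector, may depend on the entire history.

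For example, consider an update $\vec a\leftarrow c\vec a+\eta\vec y$ with $c,\eta>0$ chosen adaptively, followed by deletion of the term with the smallest coefficient when the budget is exceeded. This is order-preserving: sort the terms by coefficient, breaking ties by age. Restarting is order-preserving, and so is deleting the oldest pattern, whatever the coefficients.

The optimal order-preserving algorithm will be the \emph{margin perceptron with tapered shrinking} (MPTS). It has parameters $\beta$, $0<\varphi\le2/N$ and $0<\omega\le1$, and it updates when (\ref{cond}) holds. Let $\vec v_1,\vec v_2,\dots$ be the patterns causing updates, with $\vec v_t=\vec0$ for $t\le0$. Its weight vector after $t$ updates is
\begin{equation}\label{ts}
\vec a_t=\sum_{i=1}^{B}c_i\,\omega^i\,\vec v_{t+1-i},\qquad
c_i\equiv\sum_{k\ge1}(-1)^{k-1}\binom{i-1}{k-1}\binom{N-i}{k}\tan^{2k}\varphi\enspace.
\end{equation}
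We shall see that $c_1\ge\dots\ge c_B\ge c_N=0$. Each update therefore shrinks the earlier contributions by factors which depend on their age, and a contribution vanishes after $B$ further updates.

Our benchmark for unrestricted deletion is the \emph{exchange perceptron}. Its weight vector $\vec a$ is the sum of its stored patterns. When (\ref{cond}) holds it stores $\vec y$. If it now has $N$ patterns, it deletes the one, $\vec z$, which minimizes $\nm{\vec a+\vec y-\vec z}$. This rule is close to that of \cite{CKS}. Adding one point and dropping another is also how optimal coresets are built in \cite{BC,Cla,GJ}.

\section{Theoretical Analysis}
Constant shrinking and unrestricted deletion turn out to be governed by the same function. For real $L\ge1$ define
\begin{equation}\label{hat}
\alpha\equiv\frac{L-1}{L+1},\qquad h\equiv\sqrt{L^2\gamma^2+r^2},\qquad \hat\beta_L\equiv\frac{L\gamma^2-r^2}{h}\enspace.
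\end{equation}

\begin{lemma}\label{lem1}
For $\beta=f\gamma$ with $0<f<1$, we have $\beta<\hat\beta_L$ if and only if $L+1>\Gamma$. In that case $\mu\equiv\hat\beta_L/h$ lies in $(0,1/L)$ and $\Delta\equiv(\hat\beta_L^2-\beta^2)/\mu$ is positive. If, moreover, $\nm{\vec y}\le R$ and (\ref{cond}) holds, then $D\equiv\nm{\vec a}^2-h^2$ and $E\equiv\nm{\vec a+\vec y}^2-(L+1)^2\gamma^2$ satisfy
\begin{equation}\label{DE}
E\le(1+\mu)D-\Delta,\qquad \alpha\nm{\vec a+\vec y}^2+R^2-h^2=\alpha E\enspace.
\end{equation}
\end{lemma}

\begin{theorem}\label{const}
Let $L=2/(\eta\lambda)-1$.
\begin{enumerate}
\item[(a)] MPCS makes a bounded number of updates on admissible sequences if
\begin{equation}\label{exact}
\lambda b<\gamma^2-\frac{\eta\lambda}{2-\eta\lambda}\,(R^2-\gamma^2)\enspace.
\end{equation}
Otherwise it updates forever on an admissible set of two patterns in the plane.
\item[(b)] The update (\ref{cs}), triggered by (\ref{cond}), secures $\beta$ if $\beta<\hat\beta_L$. If $\beta\ge\hat\beta_L$, no rule for triggering it secures $\beta$.
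\end{enumerate}
\end{theorem}

\begin{proof}
Here $\alpha=1-\eta\lambda$. Setting $\vec a_t=L\lambda\vec a^s_t$ turns the update into $\vec a_{t+1}=\alpha\vec a_t+(1+\alpha)\vec y$ and the condition of MPCS into $\vec a_t\cdot\vec y\le L\lambda b$. Expanding the square gives $\nm{\vec a_{t+1}}^2-\nm{\vec a_t}^2=(1+\alpha)G_t$, where
\[
G_t\equiv\alpha\nm{\vec a_t+\vec y}^2+\nm{\vec y}^2-\nm{\vec a_t}^2
=2\vec a_t\cdot\vec y+2\nm{\vec y}^2-(1-\alpha)\nm{\vec a_t+\vec y}^2\enspace.
\]
Since $\vec a_0=\vec0$, we have $\sum_{t<T}G_t\ge0$ after any number $T$ of updates. Also $\vec u\cdot\vec a_t\ge L\gamma(1-\alpha^t)$, so $\nm{\vec a_t+\vec y}\ge(L+1)\gamma(1-\alpha^t)$. Hence at this update $E\ge-C\alpha^t$ with $C=2(L+1)^2\gamma^2$.

Under the condition of MPCS, the second form of $G_t$ gives
\[
G_t\le-2L\left(\gamma^2-r^2/L-\lambda b\right)-(1-\alpha)E\enspace.
\]
Under (\ref{cond}) with $\beta<\hat\beta_L$, the first form and (\ref{DE}) give
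\[
G_t\le\alpha E-D\le-\frac{\Delta}{1+\mu}-\left(\frac1{1+\mu}-\alpha\right)E\enspace.
\]
In both bounds the factor multiplying $-E$ lies in $[0,1]$. Under the respective hypotheses we thus have $G_t\le-g+C\alpha^t$ with a constant $g>0$. Summation yields $T\le C/((1-\alpha)g)$.

For the converse statements, let $\vec e$ be a unit vector orthogonal to $\vec u$. After $t$ updates present $\vec y=\gamma\vec u+(-1)^tr\vec e$, repeating it until it causes an update. Then
\[
\vec a_t=L\gamma(1-\alpha^t)\vec u-(-1)^tr\left(1-(-\alpha)^t\right)\vec e\enspace.
\]
As $1-(-\alpha)^t\ge1-\alpha^t$, it follows that
\[
\vec a_t\cdot\vec y\le(1-\alpha^t)(L\gamma^2-r^2),\qquad \nm{\vec a_t}\ge(1-\alpha^t)h\enspace.
\]
If (\ref{exact}) fails, then $\vec a_t\cdot\vec y\le L\lambda b$ for all $t$, which completes (a). Moreover, every trial is a margin error at level $\max\{\hat\beta_L,0\}$, which completes (b). \qed
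\end{proof}

\begin{remark}
The constraint on $\epsilon$ in Theorem 1 of \cite{PT} amounts to $\lambda b<\gamma^2-\eta\lambda R^2/2$. It can be relaxed to (\ref{exact}) and no further. By Lemma~\ref{lem1}, constant shrinking is compatible with the fraction $f$ exactly when $\eta\lambda<2/\Gamma$. The value chosen in Remark 2 of \cite{PT} is asymptotic to this limit as $f\to1$ and $R/\gamma\to\infty$.
\end{remark}

The next theorem is an online version of the coreset results, with the standard simplex example as its lower bound. We need its exact form for the comparison in Sect.~4.

\begin{theorem}\label{free}
A margin $\beta>0$ can be secured with budget $B$ if and only if $\beta<\hat\beta_B$. In that case the exchange perceptron makes at most $N+B\ln\bigl(NR^2/(\hat\beta_B^2-\beta^2)\bigr)$ updates.
\end{theorem}

\begin{proof}
For the lower bound we fix $N$ patterns and always present one which is not stored. If $\hat\beta_B\le0$, i.e., $N\le R^2/\gamma^2$, take orthogonal patterns of length $R$, as in \cite{DSS}. They are admissible, and $\vec a\cdot\vec y=0$ in every trial. Otherwise take $\vec y_i=\gamma\vec u+r\vec w_i$, where the unit vectors $\vec w_i\perp\vec u$ form a regular simplex centered at the origin. By symmetry, the projection of $\vec y_i$ onto the span of the other patterns is parallel to their sum $B\gamma\vec u-r\vec w_i$. Its length is therefore $\hat\beta_B$, and every trial is an error at that level.

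For the upper bound, apply Lemma~\ref{lem1} with $L=B$ to an update made with full memory. The vector $\vec a+\vec y$ is a sum of $N$ patterns, so $E\ge0$ and $D\ge\Delta/(1+\mu)$. The mean of $\nm{\vec a+\vec y-\vec z}^2$ over these $N$ patterns $\vec z$ is at most $(1-2/N)\nm{\vec a+\vec y}^2+R^2$, and $1-2/N=\alpha$. By (\ref{DE}) the new value of $D$ satisfies
\begin{equation}\label{drop}
D'\le\alpha E\le\alpha(1+1/B)D=(1-1/B)D\enspace.
\end{equation}
When the memory first fills, $D\le B^2R^2$. Hence at most $1+B\ln(B^2R^2(1+\mu)/\Delta)$ further updates occur. The claim follows from $\mu(1+\mu)\le N/B^2$. \qed
\end{proof}

We turn to order-preserving algorithms. By Theorem~\ref{free} we may assume $N>R^2/\gamma^2$. On $[0,\pi/(2N)]$ the sum $\sum_{j=0}^B\cos2j\varphi$ decreases strictly from $N$ to $1$. Hence there is a unique root $\varphi_B\in(0,\pi/(2N))$ of
\begin{equation}\label{phi}
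\sum_{j=0}^{B}\cos2j\varphi=\frac{\sin N\varphi\,\cos B\varphi}{\sin\varphi}=\frac{R^2}{\gamma^2}\enspace.
\end{equation}
The critical margin will be
\begin{equation}\label{beta}
\beta_B\equiv R\left(1-\frac{\cos N\varphi_B}{\cos B\varphi_B\,\cos^{2B+1}\varphi_B}\right)^{1/2}.
\end{equation}
The first lemma below supplies the hard patterns, and the second describes the coefficients of MPTS. We write $\vec e_1,\dots,\vec e_N$ for the standard basis of $\mathbb R^N$, $V_j$ for the span of its first $j$ vectors, and $\Pi_U$ for the orthogonal projection onto $U$.

\begin{lemma}\label{lem2}
We have $0<\beta_B<R$. There are a unit vector $\vec u\in\mathbb R^N$ with positive coordinates and an orthogonal map $W$ fixing $\vec u$ such that $\vec y^*\equiv RW\vec e_1$ satisfies
\[
\vec u\cdot\vec y^*=\gamma,\qquad\nm{\Pi_{V_B}\vec y^*}=\beta_B,\qquad V_{j-1}+\mathbb R\vec y^*=WV_j\quad(1\le j\le N)\enspace.
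\]
Moreover, $\vec e_1,W^{-1}\vec e_1,\dots,W^{1-B}\vec e_1$ is a basis of $V_B$.
\end{lemma}

\begin{lemma}\label{lem3}
Let $0<\varphi\le2/N$, $M\equiv\cos^{-N}\varphi$ and $P(z)\equiv1-\sum_{i=1}^Bc_iz^i$. Then $c_1\ge\dots\ge c_B\ge0$, and there is a real polynomial $Q$ of degree at most $B$ with
\[
|P(z)|^2+|Q(z)|^2=M^2\ \ (|z|=1),\qquad P(1)=M\cos N\varphi,\qquad Q(1)=M\sin N\varphi\enspace.
\]
\end{lemma}

\begin{theorem}\label{main}
Let $N>R^2/\gamma^2$. A margin $\beta>0$ can be secured by an order-preserving algorithm with budget $B$ if and only if $\beta<\beta_B$. More precisely:
\begin{enumerate}
\item[(a)] For every such algorithm there is an infinite admissible sequence in $\mathbb R^N$ on which every trial is a margin error at level $\beta_B$.
\item[(b)] For every $\beta>\beta_B$ there is a finite, cyclically ordered, admissible training set in $\mathbb R^N$ in which each pattern is a margin error at level $\beta$ for every vector in the span of its $B$ predecessors.
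\item[(c)] For $\beta<\beta_B$, MPTS with $\varphi=\varphi_B$ and $\omega=1$ makes at most $4\gamma^2B/(\beta_B^2-\beta^2)$ updates on any admissible sequence.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The idea is to keep the first $j$ entries of the list inside a subspace whose angle with $\vec u$ never changes, for all $j$ at once. Take $\vec u$, $W$ and $\vec y^*$ from Lemma~\ref{lem2}. Call a chain of subspaces $U_0\subset U_1\subset\dots\subset U_N=\mathbb R^N$ with $\dim U_j=j$ \emph{critical} if
\[
\nm{\Pi_{U_j}\vec u}=\nm{\Pi_{V_j}\vec u}\qquad\text{for all }j\enspace.
\]
Given a critical chain, choose an orthonormal basis whose first $j$ vectors span $U_j$ for each $j$, with signs making the coordinates of $\vec u$ non-negative. These coordinates equal those of $\vec u$ in the standard basis. Thus $U_j=AV_j$ for an orthogonal map $A$ fixing $\vec u$. The pattern $\vec y=A\vec y^*$ then satisfies
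\begin{equation}\label{move}
\nm{\vec y}=R,\quad\vec u\cdot\vec y=\gamma,\quad\nm{\Pi_{U_B}\vec y}=\beta_B,\quad U_{j-1}+\mathbb R\vec y=AWV_j\enspace.
\end{equation}

We maintain a critical chain such that the $j$-th entry of the list, if present, lies in $U_j$. Initially the list is empty and $U_j=V_j$. In each trial we present the pattern of (\ref{move}). The weight vector lies in $U_B$, so $\vec a\cdot\vec y\le\beta_B\nm{\vec a}$ and the trial is an error.

If the algorithm ignores $\vec y$, we keep the chain. If it inserts $\vec y$ at position $p$, we pass to
\[
U'_j=U_j\quad(j<p),\qquad U'_j=U_{j-1}+\mathbb R\vec y\quad(j\ge p)\enspace.
\]
These subspaces are nested. Each $U'_j$ is the image of $V_j$ under $A$ or $AW$, and both maps are orthogonal and fix $\vec u$. Hence the new chain is critical, whatever the value of $p$. The entries before position $p$ have not moved, $\vec y$ lies in $U'_p$, and an entry pushed from position $j-1$ to $j$ lies in $U_{j-1}\subset U'_j$. Deleting entries from the end moves no other entry. The construction therefore continues forever.

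(b) Consider the sequence $RW^t\vec e_1$, $t\in\mathbb Z$. By Lemma~\ref{lem2}, the projection of the term with $t=1$ onto the span of its $B$ predecessors has length $\beta_B$. In the real normal form of $W$, replace the angles of the non-trivial rotation blocks with nearby rational multiples of $2\pi$. This gives an orthogonal map $W'$ of finite order which still fixes $\vec u$. The $B$ predecessors are linearly independent, so the projection depends continuously on the map. Its length is thus below $\beta$ if $W'$ is close enough to $W$. Since $W'$ is an isometry, the same holds for every term of the periodic sequence $RW'^t\vec e_1$. One period is the required training set.

(c) Consider the first $T\ge1$ updates, and set $\vec v_t=\vec0$ for $t>T$ as well as for $t\le0$. For a polynomial $F=\sum_iF_iz^i$ write $(F\vec v)_t=\sum_iF_i\vec v_{t-i}$. For $1\le t\le T$ we have $(P\vec v)_t=\vec v_t-\vec a_{t-1}$, and (\ref{cond}) implies
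\begin{equation}\label{res}
\nm{\vec v_t-\vec a_{t-1}}^2\ge\nm{\vec v_t}^2-2\beta\nm{\vec a_{t-1}}+\nm{\vec a_{t-1}}^2\ge\nm{\vec v_t}^2-\beta^2\enspace.
\end{equation}
Parseval's identity, Lemma~\ref{lem3} and (\ref{res}) give the upper bound
\[
\sum_t\nm{(Q\vec v)_t}^2=M^2\sum_t\nm{\vec v_t}^2-\sum_t\nm{(P\vec v)_t}^2\le T\left((M^2-1)R^2+\beta^2\right)\enspace.
\]
On the other hand, $Q\vec v$ has at most $T+B$ non-zero terms, and $\sum_t\vec u\cdot(Q\vec v)_t=Q(1)\sum_t\vec u\cdot\vec v_t\ge Q(1)\gamma T$. With $K\equiv Q(1)^2\gamma^2$, the Cauchy--Schwarz inequality gives the lower bound
\[
\sum_t\nm{(Q\vec v)_t}^2\ge\frac{KT^2}{T+B}\enspace.
\]
By (\ref{phi}) and the identity $\cos B\varphi-\sin N\varphi\sin\varphi=\cos N\varphi\cos\varphi$, at $\varphi=\varphi_B$ we have
\begin{equation}\label{match}
M^2\left(R^2-\gamma^2\sin^2N\varphi\right)=M^2R^2\,\frac{\cos N\varphi\cos\varphi}{\cos B\varphi}=R^2-\beta_B^2\enspace.
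\end{equation}
In other words $(M^2-1)R^2=K-\beta_B^2$. Comparing the two bounds, we obtain
\[
\beta_B^2-\beta^2\le\frac{KB}{T+B}\enspace.
\]
Finally, concavity of $\ln\cos$ gives $\cos^N(\pi/(2N))\ge\cos^2(\pi/4)$ for $N\ge2$. Hence $M\le2$ and $K\le4\gamma^2$. \qed
\end{proof}

\begin{remark}
In (a) the sequence depends on the algorithm, and its initial segments are finite training sets forcing arbitrarily many errors. In (b) a single training set, presented cyclically, defeats all algorithms which use only their last $B$ margin errors. In both cases the maximum margin is at least $\gamma$, so the fraction of it that can be guaranteed is at most $\beta_B/\gamma$.
\end{remark}

\begin{remark}
The proof of (a) also covers randomized algorithms whose list is visible to the adversary. It cannot be extended to sequences fixed in advance. Indeed, let the exchange perceptron delete a uniformly random pattern, in the spirit of \cite{CCG}. Then (\ref{drop}) holds in expectation, so $\nm{\vec a}^2$ drops on average by at least $\Delta/N$ at each update with full memory. The expected number of updates is therefore bounded. The same process is obtained by inserting each new pattern at a uniformly random position of a list and deleting the last entry on overflow.
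\end{remark}

\begin{remark}
On a finite training set with unknown maximum margin $\gamma_{\rm d}>R/\sqrt N$, one may try the values of $\gamma$ on a fine decreasing grid. Each run uses $\beta$ slightly below $\beta_B$ and is abandoned if it exceeds the bound in (c), which proves $\gamma_{\rm d}<\gamma$. The threshold $\beta_B$ is continuous in $\gamma$, and it is non-decreasing because the admissible classes are nested. Margins arbitrarily close to its value at $\gamma_{\rm d}$ can thus be guaranteed with no extra memory.
\end{remark}

\begin{remark}
For $\varphi=\pi/(2N)$ we have $P(0)=1$, $P(1)=0$ and $|P|\le\cos^{-N}(\pi/(2N))$ on the unit circle. Lachance, Saff and Varga \cite{LSV}, solving a problem of Hal\'asz, proved that this is the least possible norm of a polynomial of degree $B$ with these two values (see also \cite{Tot}). We do not use their theorem, but it explains the appearance of $\pi$ below.
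\end{remark}

The bound in (c) grows quickly as $\beta$ approaches $\beta_B$. With slightly more memory we recover the order of the update bound of MPCS.

\begin{theorem}\label{fast}
Let $\beta=f\gamma$ with $0<f<1$, let $0<\epsilon\le1/4$, and suppose that $N\ge(\pi^2/4)(1+\epsilon)^3\Lambda$. For $\varphi=(1+\epsilon)\pi/(2N)$ the polynomial $P$ has a root $\omega\in(0,1)$. With these parameters the number $T$ of updates of MPTS on any admissible sequence satisfies
\[
T\le\frac{B}{2\epsilon}\,\ln\frac{1+\epsilon}{\epsilon(1-f^2)}\enspace.
\]
\end{theorem}

\begin{proof}
Since $\varphi\le2/N$, Lemma~\ref{lem3} applies. The polynomial $F=P/M$ has modulus at most $1$ on the unit circle. Also $F(0)>0$ and $F(1)=-\sin(\pi\epsilon/2)\le-\epsilon$, so the root $\omega$ exists. By Bernstein's inequality $|F'|\le B$ on the closed unit disc, whence $1-\omega\ge\epsilon/B$.

Consider square-summable vector sequences indexed by the integers $t\le T$. On this space $\vec x\mapsto F\vec x$ is a contraction, as one sees by extending $\vec x$ with zeros and applying Parseval's identity. It annihilates the sequence $\vec k_t=\omega^{T-t}\vec u$, because $F(\omega)=0$. Subtracting from $\vec x$ its projection onto $\vec k$, we get
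\[
\nm{F\vec x}^2\le\nm{\vec x}^2-\langle\vec x,\vec k\rangle^2/\nm{\vec k}^2\enspace.
\]
Take $\vec x_t=\omega^{T-t}\vec v_t$ and put $S=\sum_{j=0}^{T-1}\omega^{2j}$. Then
\[
\nm{\vec x}^2\le R^2S,\qquad\langle\vec x,\vec k\rangle\ge\gamma S,\qquad\nm{\vec k}^2=S/(1-\omega^{2T})\enspace.
\]
By (\ref{ts}), $(F\vec x)_t=\omega^{T-t}(\vec v_t-\vec a_{t-1})/M$ for $1\le t\le T$. Thus (\ref{res}) gives $\nm{F\vec x}^2\ge M^{-2}(\nm{\vec x}^2-\beta^2S)$. Combining these relations and dividing by $S$, we find
\[
\gamma^2(1-\omega^{2T})\le\beta^2+(1-M^{-2})(R^2-\beta^2)\enspace.
\]
Now $1-M^{-2}\le N\sin^2\varphi\le N\varphi^2\le1/((1+\epsilon)\Lambda)$. It follows that $\omega^{2T}\ge(1-f^2)\epsilon/(1+\epsilon)$. Since $\omega^{2T}\le e^{-2T\epsilon/B}$, the bound is proved. \qed
\end{proof}

\section{Comparison and Implementation}
Let $B_{\rm free}$ be the least budget with which the margin $f\gamma$ can be secured, and let $B_{\rm ord}$ be the least such budget for order-preserving algorithms.

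\begin{corollary}
For $0<f<1$,
\[
B_{\rm free}=\lfloor\Gamma\rfloor,\qquad
\frac{\pi^2}{4}f^2(\Lambda-1)-1<B_{\rm ord}\le\frac{\pi^2}{4}\Lambda\enspace.
\]
In particular, for fixed $R/\gamma$ and $f=1-\zeta\to1$,
\[
B_{\rm free}\sim\frac1\zeta\left(\frac{R^2}{\gamma^2}-1\right),\qquad
B_{\rm ord}\sim\frac{\pi^2}{8\zeta}\left(\frac{R^2}{\gamma^2}-1\right)\enspace.
\]
\end{corollary}

\begin{proof}
The value of $B_{\rm free}$ follows from Theorem~\ref{free} and Lemma~\ref{lem1}. Every $N>\pi^2\Lambda/4$ satisfies the hypothesis of Theorem~\ref{fast} for some $\epsilon$, which gives the upper bound on $B_{\rm ord}$.

For the lower bound, securing $f\gamma$ requires $N>R^2/\gamma^2$ and $f\gamma<\beta_B$. Write $N\varphi_B=\pi x/2$ with $0<x<1$, and put $J=\pi^2r^2/(4N)$. We have $M^2=(1+\tan^2\varphi_B)^N\ge1+N\varphi_B^2$ and $\cos(\pi x/2)\ge1-x$. By (\ref{match}),
\[
\gamma^2-\beta_B^2=M^2\left(r^2+\gamma^2\cos^2N\varphi_B\right)-r^2\ge Jx^2+\gamma^2(1-x)^2\ge\frac{\gamma^2J}{\gamma^2+J}\enspace.
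\]
Hence $Jf^2<\gamma^2(1-f^2)$, which says that $N>(\pi^2/4)f^2(\Lambda-1)$. The asymptotic relations follow from $\Lambda\sim r^2/(2\gamma^2\zeta)$ and $\Gamma\sim2\Lambda$. \qed
\end{proof}

As an illustration, take the target $f=0.99$ used in the experiments of \cite{PT}, and let $R/\gamma=10$. The exchange perceptron needs exactly $9901$ patterns. Every order-preserving algorithm needs at least $12030$, and MPTS succeeds with $12277$.

For fixed $\epsilon$ and the least budget allowed by Theorem~\ref{fast}, MPTS makes $O(\zeta^{-1}(R/\gamma)^2\ln\zeta^{-1})$ updates as $\zeta\to0$. This is the order proved for MPCS in \cite{PT}, where each update adds a term to the kernel expansion. The expansion of MPTS is asymptotically within a factor $(1+\epsilon)^3$ of the shortest that any order-preserving algorithm can maintain.

The coefficients $c_i$ are computed once, in $O(B^2)$ operations, from the recursion (\ref{rec}) of the Appendix. A trial costs $O(B)$ kernel evaluations. The length of the weight vector changes only at updates and is obtained from the Gram matrix of the stored patterns. Our comparison concerns the worst case, and we report no experiments.

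\section{Conclusions}
The dependence of the allowed shrinking on the margin, observed in \cite{PT}, has an exact form. For constant shrinking the limit is set by two patterns in the plane. For all deterministic ways of forgetting which preserve the order of past patterns, it is given by (\ref{phi}) and (\ref{beta}), and age-dependent shrinking reaches it. Near the maximum margin such algorithms need $\pi^2/8$ times the memory of the exchange perceptron, and no choice of shrinking factors, learning rates or thresholds removes this factor. We leave open whether the limit can also be reached, asymptotically, when each update applies one common shrinking factor to all stored patterns.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Proof of Lemma 1}
\begin{proof}
Put $q=r^2/\gamma^2$, so that $1-f^2=q/(\Lambda-1)$ and $\Lambda-1-q=f^2(\Lambda-1)$. From (\ref{hat}), $1-\hat\beta_L^2/\gamma^2=q(2L+1-q)/(L^2+q)$. Thus $\beta<\hat\beta_L$ holds exactly when $L>q$ and $L^2+q>(\Lambda-1)(2L+1-q)$. The latter inequality is
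\[
(L+1-\Lambda)^2>f^2\Lambda(\Lambda-1)\enspace.
\]
It fails at $L=q$, because $q<\Lambda-1$. So $q$ lies between the two roots, and the two requirements together mean $L+1>\Gamma$.

In that case $\mu=(L\gamma^2-r^2)/(L^2\gamma^2+r^2)$ lies in $(0,1/L)$. Direct substitution gives
\[
\alpha(L+1)^2\gamma^2+R^2=h^2,\qquad
(L+1)^2\gamma^2=h^2+2\hat\beta_Lh+R^2=(1+\mu)h^2+\hat\beta_L^2/\mu+R^2\enspace.
\]
The first identity is the equality in (\ref{DE}). The inequality follows by subtracting the second identity from
\[
\nm{\vec a+\vec y}^2\le\nm{\vec a}^2+2\beta\nm{\vec a}+R^2\le(1+\mu)\nm{\vec a}^2+\beta^2/\mu+R^2\enspace.
\]
\qed
\end{proof}

\section{Proof of Lemma 2}
\begin{proof}
We build $W$ from plane reflections, as in the standard factorization of orthogonal Hessenberg matrices \cite{Gra}. Let $\varphi=\varphi_B$ and $C_l=\cos l\varphi$, which is positive for $0\le l\le N$. Define positive coordinates by
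\[
u_j^2=\frac{\sin\varphi}{\tan N\varphi}\,\frac1{C_{N-j+1}C_{N-j}}\qquad(1\le j\le N)\enspace.
\]
Since $\sin\varphi/(C_lC_{l-1})=\tan l\varphi-\tan(l-1)\varphi$, the vector $\vec u$ has unit length. By (\ref{phi}), $u_1=\gamma/R$.

For $1\le j\le B$ let $H_j$ act on the coordinates $j,j+1$ through the matrix
\[
\begin{pmatrix}k_j&s_j\\ s_j&-k_j\end{pmatrix},\qquad
k_j=\frac{u_j^2-u_{j+1}^2}{u_j^2+u_{j+1}^2},\qquad s_j=\frac{2u_ju_{j+1}}{u_j^2+u_{j+1}^2}\enspace,
\]
leaving the other coordinates unchanged. Each $H_j$ is a reflection fixing $\vec u$, and $0<s_j<1$ because $u_j>u_{j+1}>0$. Put $W=H_B\cdots H_1$. Then $W\vec u=\vec u$ and $\vec u\cdot\vec y^*=Ru_1=\gamma$.

By induction on $j$, $H_j\cdots H_1\vec e_1\in s_1\cdots s_j\vec e_{j+1}+V_j$. The distance of $\vec y^*$ from $V_B$ is therefore $Rs_1\cdots s_B$. With $l=N-j$, the identity $C_{l+1}+C_{l-1}=2C_lC_1$ gives $s_j^2=C_{l+1}C_{l-1}/(C_l^2C_1^2)$. The product telescopes to
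\[
\prod_{j=1}^Bs_j^2=\frac{C_N}{C_B\,C_1^{2B+1}}\enspace.
\]
This proves $\nm{\Pi_{V_B}\vec y^*}=\beta_B$ and $0<\beta_B<R$.

For $i\le B$ we have $W^{-1}\vec e_i=H_1\cdots H_i\vec e_i\in s_i\vec e_{i+1}+V_i$. By induction, $\vec e_1,\dots,W^{1-j}\vec e_1$ is a basis of $V_j$. The same relation shows $V_{j-1}\subset WV_j$. Finally, $\vec y^*$ lies in $WV_j$ but not in $V_{j-1}\subset V_B$. Counting dimensions gives $V_{j-1}+\mathbb R\vec y^*=WV_j$. \qed
\end{proof}

\section{Proof of Lemma 3}
\begin{proof}
Let $\tau=\tan\varphi$, $P_0=1$, $Q_0=0$ and
\begin{equation}\label{rec}
P_{n+1}=P_n-\tau zQ_n,\qquad Q_{n+1}=\tau P_n+zQ_n\enspace.
\end{equation}
This is the lattice recursion for power complementary filters \cite{Vai}, with equal angles as in the interferometer of \cite{Kwi}. The polynomials $P_N$ and $Q\equiv Q_N$ have degree at most $B$. For $|z|=1$ each step multiplies $|P_n|^2+|Q_n|^2$ by $1+\tau^2=\cos^{-2}\varphi$. At $z=1$ each step multiplies $P_n+\mathrm iQ_n$ by $1+\mathrm i\tau=e^{\mathrm i\varphi}/\cos\varphi$. The three identities thus hold for $P_N$ and $Q$.

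To see that $P_N=P$, expand (\ref{rec}) as a sum over binary words of length $B$, whose $n$-th letter is $1$ if the term passes through $Q_n$ and $0$ if it passes through $P_n$. A word with $i$ ones forming $k$ runs contributes $(-\tau^2)^kz^i$. For $i\ge1$ there are $\binom{i-1}{k-1}\binom{N-i}{k}$ such words, in agreement with (\ref{ts}).

For $1\le i\le B$ and $m=B-i$, Pascal's rule gives
\[
c_i-c_{i+1}=\tau^2\sum_{k\ge0}\binom{i-1}{k}\binom{m}{k}(-\tau^2)^k+\tau^4\sum_{k\ge0}\binom{i-1}{k}\binom{m}{k+2}(-\tau^2)^k\enspace.
\]
In both sums the modulus of each term is at most $(i-1)m\tau^2\le(N-2)^2\tau^2/4$ times that of its predecessor. This factor vanishes for $N=2$. For $N\ge3$ it is at most $1$, because $\tau\le\varphi/(1-\varphi)\le2/(N-2)$. Both alternating sums are therefore non-negative. Since $c_N=0$, the proof is complete. \qed
\end{proof}

\end{document}
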